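# Optimal simulators for sensitivity analysis of Feynman-Kac models

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinitesimal perturbation (IPA) estimator of the gradient of a Feynman-Kac flow depends on the program that simulates the Markov chain, and not only on the model. We ask how good it can be made by changing this program. For smooth models on a torus with stationary ergodic potentials, we determine the optimal growth rate in time of its asymptotic variance, over all simulators with a stable derivative. Relative to the variance of the particle filter, this rate is $\dot H^2/V$. Here $\dot H$ is the derivative of the relative entropy of the Feynman-Kac path measure and $V$ is the variance of the log-weight, both per unit of time.

The bound is approached by explicit simulators whose derivative looks a fixed number of steps ahead: at most six for a Morse potential, however slowly the chain mixes. Some look-ahead is necessary, since there are models in which every non-anticipating simulator has exponentially growing variance. At the true parameter of a Hidden Markov Model, the optimal rate is that of the Score estimator multiplied by a squared correlation. For a vector parameter, it is a matrix of rank at most one.

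## Introduction

In a Hidden Markov Model (HMM), a Markov chain $(X_p)_{p\ge0}$ is seen through observations $y_p$ with likelihoods $G_p(X_p)$, and both depend on a parameter $\theta$. Gradient methods for estimating $\theta$ need the derivative of the filter, which is the Feynman-Kac (F-K) flow

$$\hat\eta_n(f)=\frac{\mathbb E[f(X_n)e^{S_n}]}{\mathbb E[e^{S_n}]},\qquad S_n=\sum_{p=0}^n\log G_p(X_p).$$

Coquelin, Deguest and Munos [1] write $X_p=F_\theta(X_{p-1},U_p)$ and attach to each particle the derivatives $Z_p$ of $X_p$ and $R_p$ of $S_p$, taken at fixed noise. They note that the efficiency of the resulting IPA estimator rests on the variances of $Z_p$ and $R_p$, and they prefer it to the Score estimator on grounds of variance.

The Score estimator is determined by the model. The IPA estimator is not, because a chain has many simulators. This raises our question: *what is the best IPA estimator of a given F-K model?*

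Earlier work falls into three groups.

The first concerns path degeneracy. Poyiadjis, Doucet and Singh [16] bound from below the variance of path-space estimators of additive functionals. Del Moral, Doucet and Singh [3] compute the linear growth of the variance of the Score estimator in an example with independent states. Backward smoothing gives time-uniform estimators of another type [3, 14], and discounting trades the variance of IPA for a bias [17]. These works do not optimize the simulator.

The second concerns the choice of representation, whose importance for IPA has long been known [6]. Jankowiak and Obermeyer [10] identify pathwise derivatives with solutions of a transport equation. Jankowiak and Karaletsos [9] use its null solutions as control variates, and tune them numerically within a parametric family. We use both ideas.

The third concerns unstable dynamics. A given simulator can have exploding derivatives [15], or a positive Lyapunov exponent although the chain is uniformly ergodic [5]. The remedies of [13, 15] bring back likelihood ratio terms.

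To our knowledge, neither a lower bound on the growth rate valid across simulators nor a construction approaching it was known. We provide both, while keeping the particles and the form of the estimator of [1].

Section 1 sets the problem and proves the lower bound. Section 2 contains the construction. Section 3 compares IPA with Score and shows that look-ahead cannot be dispensed with. The Appendix collects the technical estimates.

## Notations

- The parameter is real until Section 3.2. Everything is evaluated at a fixed $\theta_0$, and $\nabla$ is the derivative in $\theta$ at that point. A prime is a gradient in the state variable, and $\partial_p$, $\mathrm{div}_p$ act on $x_p$.
- The state space is $E=\mathbb R^d/\mathbb Z^d$. We write $\mathcal K$ for minus the gradient of the inverse Laplacian. It is a convolution with an integrable kernel, and $-\mathrm{div}\,\mathcal K\psi=\psi$ when $\int\psi=0$. The operator $\mathcal K_p$ acts on $x_p$.
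- The constants $C<\infty$ and $\rho<1$ may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on time indices.
- A sequence $(A_p)_{p\geq0}$ is *regular with look-ahead $L$* if $A_p$ is a smooth function of $x_{0:p+L}$ and the following holds for each $r\ge0$: its derivatives of order at most $r$ are bounded by $C_r$, and those involving $x_i$ are bounded by $C_r\rho_r^{p-i}$, with $\rho_r<1$. Regularity is preserved by sums, products and shifts, and by differentiating, integrating or applying $\mathcal K$ in a variable $x_{p+k}$ with $k$ fixed.
- A *field* $\xi$ has finitely many nonzero components $\xi^{(p)}\in\mathbb R^d$, each a smooth function of finitely many coordinates. It acts on functions by $\xi\phi=\sum_p\xi^{(p)}\cdot\partial_p\phi$. We write $\xi S$ for the value of $\xi S_n$ for large $n$.

## 1 F-K models, simulators and the variance of IPA

### 1.1 Feynman-Kac models

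**Assumption 1.** The initial density $\mu_\theta(x)$ and the transition density $m_\theta(x,x')$ are positive and $C^\infty$ in all their arguments. The potentials are $G_p=e^{g_p}$ with $g_p=g_\theta(\cdot,y_p)$, where $y=(y_p)_{p\in\mathbb Z}$ is stationary and ergodic. The function $g$ and each of its derivatives in $(\theta,x)$ are bounded.

**Assumption 2.** There are an integer $b\ge1$ and a number $\alpha>4/b$ such that $\sup_{y_0}\int_E|g'(x,y_0)|^{-\alpha}dx<\infty$.

A constant sequence $y$ gives a homogeneous model. If the $g_p$ are translates of finitely many Morse functions, any $\alpha<d$ is admissible, so we may take $b=\lceil5/d\rceil$. We work conditionally on $y$, and limits hold for almost every $y$.

Let $X_p=F_p(X_{p-1},U_p)$ be any simulation of the chain at $\theta_0$ from independent variables $U_p$, and let $\mathcal F_p=\sigma(U_{0:p})$. By convention, $\mathcal F_{-1}$ is trivial and $m(x_{-1},\cdot)=\mu$.

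The F-K path measure $\mathbb Q_n$ has density proportional to $e^{S_n}$ with respect to the underlying probability $\mathbb P=\mathbb Q_{-1}$. We write $\mathbb E_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for its moments, and a bar denotes centering under $\mathbb Q_n$.

Under $\mathbb Q_n$, the process $X$ is a Markov chain for $(\mathcal F_p)$. Its transition density at time $p\le n$ is proportional to $m(x,x')G_p(x')h_{p,n}(x')$, where

$$h_{n,n}=1,\qquad h_{p-1,n}\propto\int m(\cdot,x')G_p(x')h_{p,n}(x')dx',\qquad\int h_{p,n}=1.$$

These operators contract Hilbert's projective metric uniformly, by Birkhoff's theorem. Hence $h_{p,n}/h_p=1+O(\rho^{n-p})$ for a limit $h_p$, which defines a chain $\mathbb Q_\infty$. All these transition densities are bounded below and have bounded derivatives of each order, uniformly in $p$ and $n$.

### 1.2 Tangent processes and the particle estimator

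The IPA algorithm sees the dependence of a simulator on $\theta$ only through its derivative at $\theta_0$.

**Definition 1.** A *tangent process with look-ahead $L$* is a sequence of square-integrable, $\mathcal F_{p+L}$-measurable vectors $Z_p$ such that, for every $n$ and every smooth $\phi$,

$$\nabla\mathbb E_\theta[\phi(X_{0:n})]=\mathbb E\sum_{p=0}^n\partial_p\phi(X_{0:n})\cdot Z_p.\tag{1}$$

It is *stable* if $\sup_{p\le n<\infty}\mathbb E_n|Z_p|^2<\infty$.

The simulators of [1] have look-ahead $0$. Conversely, every tangent process constructed below is the derivative of an exact smooth simulator (Proposition 4). We set

$$R_n=\sum_{p=0}^n\big(\nabla g_p(X_p)+g_p'(X_p)\cdot Z_p\big).$$

Run $N$ particles with multinomial selection at times $0,\dots,n$, and extend each by $L$ steps without selection. Let $\eta^N$ be the empirical measure of their histories. For a smooth nonconstant function $f$ that does not depend on $\theta$, the estimator of [1, Theorem 2] is

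$$\eta^N\big(f'(X_n)\cdot Z_n+f(X_n)R_n\big)-\eta^N(f(X_n))\,\eta^N(R_n).\tag{2}$$

We use the central limit theorem for particle methods ([2, Chapter 9], and [4] for unbounded functions). For square-integrable $\Phi$, the variable $\sqrt N(\eta^N(\Phi)-\mathbb E_n\Phi)$ is asymptotically centered normal with variance

$$\mathcal A_n(\Phi)=\mathbb E_n\bar\Phi^2+\sum_{p=0}^n\mathbb E_n\big[w_{p,n}\,\mathbb E_n(\bar\Phi\mid\mathcal F_p)^2\big],\qquad w_{p,n}=\frac{(G_ph_{p,n})(X_p)}{\mathbb E_{p-1}[(G_ph_{p,n})(X_p)]}.\tag{3}$$

Put $\bar f=f(X_n)-\hat\eta_n(f)$ and $\Phi_n=f'(X_n)\cdot Z_n+\bar f\bar R_n$. By (1), $\mathbb E_n\Phi_n=\nabla\hat\eta_n(f)$. The estimator (2) equals $\eta^N(\Phi_n)-\eta^N(\bar f)\eta^N(\bar R_n)$, so its asymptotic variance is $\mathcal A_n(\Phi_n)$.

The quantity $\mathcal A_n(\bar f)$ is the asymptotic variance of the particle filter itself. It lies between $1/C$ and $C$, because $f_p:=\mathbb E_n(\bar f\mid\mathcal F_p)$ is a function of $X_p$ of size $O(\rho^{n-p})$ (Proposition 1). Our criterion is the large-time behavior of

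$$\sigma_n^2(Z)=\frac{\mathcal A_n(\Phi_n)}{n\,\mathcal A_n(\bar f)}.$$

### 1.3 An entropy bound

Let $H_n=\mathbb E_nS_n-\log\mathbb Ee^{S_n}$ be the relative entropy of $\mathbb Q_n$ with respect to $\mathbb P$, and let $V_n=\mathrm{Var}_nS_n$. Set $s_p=\nabla\log m(X_{p-1},X_p)$ and $T_n=\sum_{p\le n}(s_p+\nabla g_p(X_p))$. Differentiating the densities gives

$$\nabla\hat\eta_n(f)=\mathbb E_n[\bar f\,\bar T_n],\qquad\nabla H_n=\mathrm{Cov}_n(S_n,T_n)-\sum_{p\le n}\mathbb E_ns_p.\tag{4}$$

By Proposition 1, the first quantity is bounded. The same proposition gives bounded functions $\mathfrak h,\mathfrak v$ such that, with $\tau$ the shift,

$$\nabla H_n=\sum_{p\le n}\mathfrak h(\tau^py)+O(1),\qquad V_n=\sum_{p\le n}\mathfrak v(\tau^py)+O(1).\tag{5}$$

The ergodic theorem then defines the constants

$$\dot H=\lim\frac{\nabla H_n}n,\qquad V=\lim\frac{V_n}n,\qquad\sigma_*^2=\frac{\dot H^2}{V}.$$

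Here $V>0$. Indeed, given the states of one parity, the others are independent with densities bounded below. So $V_n\ge C^{-1}\sum_{p\le n}\mathrm{Var}_{dx}(g_p)$, and no $g_p$ is constant by Assumption 2.

**Theorem 1** (Lower bound for IPA)**.** *Under Assumptions 1 and 2, every tangent process satisfies*

$$\mathrm{Cov}_n(R_n,S_n)=\nabla H_n,\qquad\mathrm{Var}_nR_n\ge(\nabla H_n)^2/V_n.\tag{6}$$

*Every stable tangent process, whatever its finite look-ahead, satisfies $\liminf_n\sigma_n^2(Z)\ge\sigma_*^2$.*

*Proof.* Let $\Lambda(\theta,\beta)=\log\mathbb E_\theta e^{\beta S_n}$. By (1), $\nabla\Lambda=\beta\,\mathbb E[R_ne^{\beta S_n}]/\mathbb E[e^{\beta S_n}]$. At $\beta=1$ this gives $\partial_\beta\nabla\Lambda-\nabla\Lambda=\mathrm{Cov}_n(R_n,S_n)$, while $\partial_\beta\Lambda-\Lambda=H_n$. The Cauchy-Schwarz inequality completes (6).

For the last assertion, fix $k\geq1$ and define the norm

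$$\|\Psi\|_k^2=\mathbb E_n\Psi^2+\sum_{p=n-k}^n\mathbb E_n\big[w_{p,n}\mathbb E_n(\Psi\mid\mathcal F_p)^2\big]\le Ck\,\mathbb E_n\Psi^2.$$

Then $\mathcal A_n(\Phi_n)\ge\|\bar\Phi_n\|_k^2$. The variable $Y=\bar R_{n-2k-L}$ is $\mathcal F_{n-2k}$-measurable. By stability and (4), both $\bar R_n-Y$ and $\bar\Phi_n-\bar fY$ are $O(k)$ in $L^2(\mathbb Q_n)$. Moreover,

$$\|\bar fY\|_k^2=\mathbb E_n\Big[Y^2\Big(\bar f^2+\sum_{p=n-k}^nw_{p,n}f_p^2\Big)\Big]\ge\big(\mathcal A_n(\bar f)-C\rho^k\big)\mathbb E_nY^2.$$

The inequality follows from Proposition 1, since the inner bracket is a bounded function of $X_{n-k:n}$ with mean $\mathcal A_n(\bar f)+O(\rho^k)$. Use (6), let $n\to\infty$, and then let $k\to\infty$. □

The principle behind (6) is known: the conditional mean of a pathwise derivative given the output is a quantile sensitivity [8], so it cannot depend on the simulator. The next section shows that, in large time, the single linear constraint (6) is the only one that matters.

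## 2 Construction of optimal simulators

### 2.1 One step of look-ahead gives a bounded derivative

Let $\mathbb M$ be $\mathbb P$ or $\mathbb Q_\infty$, with transition densities $q_p=q_p(x_{p-1},x_p)$. For a field $\xi$, set

$$\delta\xi=-\sum_p\frac{\mathrm{div}_p(q_pq_{p+1}\xi^{(p)})}{q_pq_{p+1}},\qquad\text{so that}\qquad\mathbb M[\xi\phi]=\mathbb M[\phi\,\delta\xi].$$

We write $\delta^P$ and $\delta^Q$ in the two cases. As functions of $x_p$, the two products $q_pq_{p+1}$ have a ratio proportional to $G_p$. Therefore

$$\delta^Q\xi=\delta^P\xi-\xi S.\tag{7}$$

Let $(D_p)$ be regular with look-ahead $0$, with $\mathbb M[D_p\mid\mathcal F_{p-1}]=0$. We want to realize the perturbation $\sum D_p$ of the density by moving the states. Moving $x_p$ while $x_{p+1}$ stays fixed achieves everything except the effect on $x_{p+1}$. That effect is postponed to the next step, where mixing has made it smaller.

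Starting from $\lambda_{-1}=0$, define

$$\begin{aligned}\nu_p(x_{0:p})&=D_pq_p+\lambda_{p-1}(x_{0:p-2};x_p),\\ \lambda_p(x_{0:p-1};x_{p+1})&=\int\nu_p(x_{0:p-1},z)\,q_{p+1}(z,x_{p+1})\,dz,\\ u_p&=\frac{\mathcal K_p[\nu_pq_{p+1}-q_p\lambda_p]}{q_pq_{p+1}},\qquad J_p=\frac{\lambda_p}{q_{p+1}}.\end{aligned}\tag{8}$$

We regard $u_p$ as a field with a single component, at time $p$.

**Theorem 2** (Transport with look-ahead one)**.** *Under Assumption 1, $(u_p)$ and $(J_p)$ are regular with look-ahead $1$. For every smooth $\phi(x_{0:n})$,*

$$\sum_{p\le n}\delta u_p=\sum_{p\le n}D_p-J_n,\qquad\mathbb M\Big[\sum_{p\le n}u_p\phi\Big]=\mathbb M\Big[\phi\sum_{p\le n}D_p\Big].\tag{9}$$

*In particular, the choice $\mathbb M=\mathbb P$ and $D_p=s_p$ gives a regular, hence bounded, tangent process $Z^0$ with look-ahead $1$.*

*Proof.* By induction, $\int\nu_p\,dx_p=0$ and $\int\lambda_p\,dx_{p+1}=0$. The argument of $\mathcal K_p$ has integral $\lambda_p-\lambda_p=0$ in $x_p$. Hence

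$$\delta u_p=\frac{\nu_p}{q_p}-\frac{\lambda_p}{q_{p+1}}=D_p+J_{p-1}-J_p.$$

Summing gives the first identity. The second follows from $\mathbb M[J_n\mid\mathcal F_n]=0$.

It remains to show that $(\lambda_p)$ is regular. If $q_{j,p+1}$ is the transition density from time $j$ to time $p+1$, then

$$\lambda_p=\sum_{j\le p}\int(D_jq_j)(x_{0:j-1},z)\,q_{j,p+1}(z,x_{p+1})\,dz.$$

The function $D_jq_j$ and its derivatives in $x_{0:j-1}$ have zero integral in $z$. The first $p-j$ kernels contract their $L^1$ norms by a factor $\rho^{p-j}$, and derivatives in $x_{p+1}$ fall on the last kernel.

A derivative of given order of the $j$-th term is therefore $O(\rho^{p-j})$. If it involves $x_i$ with $i\le p$, it vanishes for $j\le i$ and is $O(\rho^{p-j}\rho^{j-i})$ for $j>i$. Summing over $j$ proves the claim. □

### 2.2 Reaching the entropy bound

We now add to $Z^0$ fields that preserve $\mathbb P$, chosen to cancel the fluctuations of $R_n-cS_n$, where $c=\dot H/V$. This is in the spirit of Varadhan's decomposition of a current into a conserved part and a fluctuation [11, Chapter 7]. The construction has three steps.

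**Fields that preserve $\mathbb P$.** Given two fields $\xi,\zeta$ with Lie bracket $[\xi,\zeta]$, set

$$v=\mathrm{rot}(\xi,\zeta):=(\delta^P\xi)\zeta-(\delta^P\zeta)\xi-[\xi,\zeta].$$

The rule $\delta(\psi\xi)=\psi\,\delta\xi-\xi\psi$ shows that $v\phi=\delta^P\big((\zeta\phi)\xi-(\xi\phi)\zeta\big)$. The field $(\zeta S)\xi-(\xi S)\zeta$ annihilates $S$, so (7) gives

$$\mathbb E[v\phi]=0\ \text{ for all }\phi,\qquad vS=\delta^Q\big((\zeta S)\xi-(\xi S)\zeta\big).\tag{10}$$

We thus seek to write the unwanted fluctuation as $\delta^Q$ of a field that leaves $S$ unchanged.

**A field that leaves $S$ unchanged on average.** Let $a_p$ be $\nabla g_p+g_p'\cdot Z_p^0-cg_p$, centered under $\mathbb Q_\infty$. Proposition 2 gives regular $\mathbb Q_\infty$-martingale differences $D_p$ such that the sequence $\sum_{p\le n}(D_p-a_p)$ is regular.

From now on, $u_p$ is given by Theorem 2 for $\mathbb Q_\infty$ and these $D_p$. Put $e_p=u_pS$, with $e_p=0$ for $p<0$. By (9),

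$$\sum_{p\le n}\delta^Qu_p=\sum_{p\le n}a_p+O(1).\tag{11}$$

Apply in turn (9) with $\phi=S_n$, Proposition 1, and (6) for $Z^0$. This gives

$$\sum_{p\le n}\mathbb E_\infty e_p=\mathrm{Cov}_\infty\Big(S_n,\sum_{p\le n}a_p\Big)+O(1)=\nabla H_n-cV_n+O(1).\tag{12}$$

By the choice of $c$, the right-hand side is $o(n)$.

**Exact compensation.** Each change $e_j$ of $S$ will be undone in equal parts over the next $M$ steps. The amount undone at time $j$, and the balance carried forward, are

$$\hat e_j=\frac1M\sum_{k=1}^Me_{j-k},\qquad W_j=\sum_{k=0}^{M-1}\Big(1-\frac kM\Big)e_{j-k},\qquad W_j-W_{j-1}=e_j-\hat e_j.$$

The balance is passed from each time to the next. This is why the look-ahead will not grow with $M$.

Fix $\varepsilon>0$ and let $\Gamma_j=\sum_{i=j}^{j+b-1}|g_i'(x_i)|^2$. Let $\zeta_j$ be the field with components $g_i'(x_i)/(\varepsilon+\Gamma_j)$ for $j\le i<j+b$. Then $\zeta_jS=1-t_j$, where $t_j=\varepsilon/(\varepsilon+\Gamma_j)$. Our tangent process is

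$$v_j=\mathrm{rot}\big(u_j-W_j\zeta_{j+1},\ \zeta_j\big),\qquad Z_p=Z_p^0-\sum_{j\geq0}v_j^{(p)}.\tag{13}$$

**Theorem 3** (Optimal rate for IPA)**.** *Under Assumptions 1 and 2, (13) defines a regular tangent process with look-ahead $b+1$, and*

$$\lim_{M\to\infty}\ \limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sigma_n^2(Z)=\sigma_*^2.$$

*Consequently,*

$$\inf_{Z\text{ stable}}\ \limsup_{n\to\infty}\ \sigma_n^2(Z)=\frac{\dot H^2}{V},$$

*and the infimum is the same for look-ahead $b+1$ as for arbitrary finite look-ahead. The processes (13) do not depend on $f$.*

*Proof.* The field $v_j$ has components at times $j,\dots,j+b$ and depends on $x_{0:j+b+1}$. So $Z$ is regular with look-ahead $b+1$, and it satisfies (1) by (10).

*Cancellation.* By (10),

$$v_jS=\delta^Q\Big[(1-t_j)(u_j-W_j\zeta_{j+1})-\big(e_j-W_j(1-t_{j+1})\big)\zeta_j\Big].$$

Sum over $j\le n$ and collect the coefficients of each $\zeta_j$. Up to one boundary term, the sum is $\sum_{j\le n}\delta^Q(u_j-\omega_j)$, where

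$$\omega_j=\hat e_j\zeta_j+\omega_j^*,\qquad\omega_j^*=t_ju_j+(W_jt_{j+1}-W_{j-1}t_{j-1})\zeta_j.$$

Since $v_jS_n=v_jS$ for $j\le n-b$, equation (11) yields

$$R_n-cS_n=\text{constant}+\sum_{j\le n}\delta^Q\omega_j+O(1).\tag{14}$$

Here the constant may depend on $n$, and the bound in $O(1)$ on $M$ and $\varepsilon$.

The variable $\delta^Q\omega_j$ is a function of $X_{0:j+b}$. Under $\mathbb Q_\infty$ it is orthogonal to all functions of $X_{0:j-1}$, because $\omega_j$ has no component before time $j$. Splitting the indices modulo $b+1$, we get

$$\mathbb E_\infty\Big(\sum_{j\le n}\delta^Q\omega_j\Big)^2\le(b+1)\sum_{j\le n}\mathbb E_\infty(\delta^Q\omega_j)^2.\tag{15}$$

In the next two estimates, $C$ depends on neither $M$ nor $\varepsilon$. Differentiating the definitions, and using that $\Gamma_j$ is bounded, gives

$$|\zeta_j|\le\Gamma_j^{-1/2},\qquad|\delta^Q\zeta_j|\le C\Gamma_j^{-1},\qquad|\partial_it_j|\le Ct_j\Gamma_j^{-1/2}.\tag{16}$$

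Let $\gamma=b\alpha/2>2$. Since $\Gamma_j^{-\gamma}\le\prod_{i=j}^{j+b-1}|g_i'|^{-\alpha}$ and the transition densities are bounded, Assumption 2 gives

$$\mathbb E_\infty[\Gamma_j^{-\gamma}\mid\mathcal F_{j-1}]\le C.\tag{17}$$

*The averaging error.* The variable $\hat e_j-e_{j-1}/M$ is a function of $X_{0:j-1}$. Hence $|\delta^Q(\hat e_j\zeta_j)|\le C(|\hat e_j-e_{j-1}/M|+1/M)/\Gamma_j$, and (17) gives

$$\mathbb E_\infty\big(\delta^Q(\hat e_j\zeta_j)\big)^2\le C\big(\mathbb E_\infty\hat e_j^2+M^{-2}\big)\le C\big((\mathbb E_\infty\hat e_j)^2+M^{-1}\big).$$

The last step uses the decay of the covariances of $(e_j)$. By (12) and (5), for $j\ge M$,

$$\mathbb E_\infty\hat e_j=\frac1M\sum_{k=1}^M(\mathfrak h-c\mathfrak v)(\tau^{j-k}y)+O(1/M).$$

The function $\mathfrak h-c\mathfrak v$ has mean zero. Apply the pointwise ergodic theorem in $j$ and then the mean ergodic theorem in $M$. We obtain

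$$\limsup_n\frac1n\sum_{j\le n}\mathbb E_\infty\big(\delta^Q(\hat e_j\zeta_j)\big)^2\le o_M,\qquad o_M\to0\ \text{ as }M\to\infty,$$

with $o_M$ independent of $\varepsilon$.

*The error near critical points.* By (16), $|\delta^Q\omega_j^*|\le C_M\sum t_i/\Gamma_k$, where $i$ and $k$ range over the nonnegative indices in $\{j-1,j,j+1\}$. With $\iota=\min(\gamma-2,2)$ we have $t_i^2\le(\varepsilon/\Gamma_i)^\iota$. Hölder's inequality and (17) then give

$$\mathbb E_\infty(\delta^Q\omega_j^*)^2\le C_M\varepsilon^\iota.$$

*Conclusion.* Combine these estimates with (14) and (15), and pass from $\mathbb Q_\infty$ to $\mathbb Q_n$ by Proposition 1:

$$\limsup_n\frac1n\mathrm{Var}_n(R_n-cS_n)\le Co_M+C_M\varepsilon^\iota.\tag{18}$$

By (6), $\mathrm{Var}_nR_n=\mathrm{Var}_n(R_n-cS_n)+2c\nabla H_n-c^2V_n$, and the last two terms add up to $n\sigma_*^2+o(n)$. Proposition 3 gives $\sigma_n^2(Z)=\mathrm{Var}_n(R_n)/n+O(n^{-1/2})$. This proves the upper bound, and Theorem 1 supplies the lower one. □

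## 3 Applications and limits

### 3.1 Comparison with the Score estimator

The Score estimator [1, Theorem 3] is (2) with $Z_n$ replaced by $0$ and $R_n$ by $T_n$. By Propositions 1 and 3, its rate is $\sigma_{\rm sc}^2=\lim\mathrm{Var}_n(T_n)/n$.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $G_p$ is the observation density of an HMM and that $y$ is drawn from the stationary version of this HMM at $\theta_0$. Then $\sigma_*^2\le\sigma_{\rm sc}^2$. If $\sigma_{\rm sc}>0$, then*

$$\sigma_*^2=\sigma_{\rm sc}^2\,\lim_n\mathrm{Corr}_n(S_n,T_n)^2.$$

*Proof.* By Proposition 1, $n^{-1}\sum_{p\le n}\mathbb E_ns_p$ converges to a constant that does not depend on $\mu$. To compute it, take $\mu$ invariant. Then $\mathbb Q_n$ is the conditional law given $y_{0:n}$, so the average of $\mathbb E_ns_p$ over $y$ is $\mathbb Es_p=0$. By dominated convergence the constant is zero, and (4) gives $\dot H=\lim\mathrm{Cov}_n(S_n,T_n)/n$. □

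**Example 3.1** (An unbounded gain)**.** On the circle, let $X_0$ be uniform, $X_p=X_{p-1}+\theta+U_p$ and $y_p=X_p+U'_p$. Suppose that both noises have even Morse log-densities and that the true parameter is $\theta_0=0$.

The reflection $(x,y,\theta)\mapsto(-x,-y,-\theta)$ preserves $H_n$, and $-y$ has the same law as $y$. Hence $\dot H=0$ and $\sigma_*=0$. On the other hand, conditioning on the odd states as in Section 1.3 shows that $\sigma_{\rm sc}>0$.

**Example 3.2** (Score can beat every simulator)**.** Let $\psi$ be a Morse function, $m_\theta(x,\cdot)=\mu_\theta\propto e^{-\theta\psi}$, $G_p=e^{\theta\psi}$ and $\theta_0>0$. Then $T_n$ is constant, so the Score estimator is exact. But (4) gives $\dot H=\int\psi\,dx-\mu_{\theta_0}(\psi)>0$. The variance of every stable IPA estimator therefore grows at least linearly.

### 3.2 Several parameters

Let $\theta\in\mathbb R^{n_\theta}$, so that $\dot H$ and $c$ are vectors. Theorem 1 applies in each direction $t$ and gives the lower bound $(t\cdot\dot H)^2/V$. Applying (13) to each coordinate makes (18) small in all unit directions at once. The optimal rate is thus the matrix

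$$\Sigma_*=\frac{\dot H\dot H^{\top}}V.$$

However large $n_\theta$ is, the rate can be made arbitrarily small on all directions orthogonal to $\dot H$ simultaneously.

### 3.3 Simulators without look-ahead

Let $d=1$, let $\mu$ be uniform, and for an integer $\ell\ge2$ take

$$m_\theta(x,x')=\kappa_\theta(x'-\ell x),\qquad\kappa_\theta(r)=1+\theta\cos2\pi r,\qquad\theta_0=4/5.$$

From any starting point, this chain is exactly uniform after two steps. Let $G_p=e^g$, where $g$ is any smooth function independent of $p$ and $\theta$.

**Theorem 4** (Exponential variance without look-ahead)**.** *In this model, every tangent process with look-ahead $0$ and every smooth nonconstant $f$ satisfy, for $n\geq 2$,*

$$\mathcal A_n(\Phi_n)\ge C^{-1}\Big(\tfrac25\,\ell^2e^{-(\max g-\min g)}\Big)^n-C.$$

*Proof.* Put $z_p=\mathbb E[Z_p\mid X_{0:p}]$. By the Markov property, this is also the conditional mean given $X_{0:n}$ for $n\ge p$, under both $\mathbb P$ and $\mathbb Q_n$. Under $\mathbb P$, the variable $r_p=X_p-\ell X_{p-1}$ is independent of $X_{0:p-1}$ and has density $\kappa$. Let $\varsigma(r)=\sin(2\pi r)/2\pi$.

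Apply (1) to $\psi(X_{0:p-1})\varphi(r_p)$, where $\int\varphi\kappa=0$. The terms in which $\psi$ is differentiated vanish by independence, which leaves

$$-\mathbb E[\psi]\int\varphi'\varsigma=\mathbb E\big[\psi\,\varphi'(r_p)(z_p-\ell z_{p-1})\big].$$

Here $\varphi'$ is an arbitrary smooth function of zero integral. So there is a function $c_p$ of $X_{0:p-1}$ such that

$$z_p=\ell z_{p-1}+\frac{c_p-\varsigma(r_p)}{\kappa(r_p)}.\tag{19}$$

The function $\varsigma$ is odd, $\kappa$ is even, and $\int1/\kappa=5/3$. With $A=\ell z_{p-1}-\mathbb Ez_p$ and $I=\int\varsigma^2/\kappa>0$, we get

$$\mathbb E[(z_p-\mathbb Ez_p)^2\mid X_{0:p-1}]=A^2+2Ac_p+\tfrac53c_p^2+I\ge\tfrac25A^2+I.$$

Since $\mathbb EA^2\ge\ell^2\,\mathrm{Var}\,z_{p-1}$, induction gives $\mathrm{Var}\,z_p\ge I(2\ell^2/5)^{p-1}$.

It remains to exclude a cancellation inside $\Phi_n$. Let $\chi=(f-\hat\eta_n(f))e^g$. By (19), for some function $B$ of $X_{0:n-1}$,

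$$e^{g(X_n)}\mathbb E_n[\Phi_n\mid X_{0:n}]=\ell z_{n-1}\chi'(X_n)+c_n\frac{\chi'(X_n)}{\kappa(X_n-\ell X_{n-1})}+B\chi(X_n)+O(1).$$

For each $x$, the functions $\chi'$, $\chi'/\kappa(\cdot-\ell x)$ and $\chi$ are linearly independent. Indeed, evaluating a relation at a maximum of $|\chi|$ removes the third function. Next, $\chi$ has a zero without vanishing identically, so $\chi'\ne0$ on some interval, and $\kappa$ is constant on no interval.

Their Gram matrix is continuous in $(x,\hat\eta_n(f))\in E\times[\min f,\max f]$, hence uniformly positive definite. The conditional density of $X_n$ is bounded below, so

$$\mathbb E_n\Phi_n^2\ge C^{-1}\mathbb E_nz_{n-1}^2-C\ge C^{-1}e^{-(n+1)(\max g-\min g)}\,\mathbb Ez_{n-1}^2-C.$$

We conclude with $\mathcal A_n(\Phi_n)\ge\mathrm{Var}_n\Phi_n$ and $\mathbb E_n\Phi_n=O(1)$. □

Take for instance $\ell=2$ and $g(x)=\frac1{10}\cos2\pi x$. Every simulator of the form $F_\theta(X_{p-1},U_p)$ then has a variance of order at least $1.3^n$. One step of look-ahead brings the variance down to $O(n)$, and six steps approach the optimal rate.

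### 3.4 Remarks on implementation

The processes (8) and (13) are computed along each ancestral line, so the cost remains linear in $N$. They require integrals of the model, however, and (13) also uses $\mathbb Q_\infty$, which depends on future observations. Theorem 3 is therefore a benchmark for the design of simulators rather than a black-box algorithm.

We do not claim that its infimum is attained, or that $b+1$ is the least sufficient look-ahead. Non-compact state spaces are not covered.

## 4 Appendix

We write $\Delta_jA=\mathbb E_n[A\mid\mathcal F_j]-\mathbb E_n[A\mid\mathcal F_{j-1}]$.

**Proposition 1** (Forgetting)**.** *Let $(A_p)$ and $(B_p)$ be regular.*

1. *If $\Psi$ is a function of $(X_j)_{j\ge k}$ and $p\le k$, then $|\mathbb E_n[\Psi\mid\mathcal F_p]-\mathbb E_n\Psi|\le C\rho^{k-p}\|\Psi\|_\infty$, uniformly in $n\le\infty$.*
2. *Uniformly in $n\le\infty$, $|\Delta_jA_p|\le C\rho^{|p-j|}$ and $|\mathrm{Cov}_n(A_i,B_j)|\le C\rho^{|i-j|}$.*
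3. *The means and the covariance of $\sum_{p\le n}A_p$ and $\sum_{p\le n}B_p$ change by $O(1)$ when $\mathbb Q_n$ is replaced by $\mathbb Q_\infty$.*
4. *If $A_p$ and $B_p$ are fixed bounded functions of $(X_{p-1},X_p,y_p)$ for $p\ge1$, each of these quantities equals $\sum_{p\le n}\mathfrak a(\tau^py)+O(1)$, for a bounded $\mathfrak a$ that does not depend on $\mu$.*

*Proof.*

1. This is Doeblin's estimate.
2. We have $\Delta_jA_p=0$ for $j>p+L$. For $j<p$, freeze the variables before time $(j+p)/2$, which changes $A_p$ by $O(\rho^{p-j})$, and apply item 1. The covariance bound follows from the orthogonality of martingale differences.
3. On $\mathcal F_k$ with $k\le n$, the density $d\mathbb Q_n/d\mathbb Q_\infty$ is proportional to $(h_{k,n}/h_k)(X_k)$, so it is $1+O(\rho^{n-k})$. The mean of $A_i$ thus changes by $O(\rho^{n-i})$. The covariance of $A_i$ and $B_j$ changes by $O(\min(\rho^{|i-j|},\rho^{n-\max(i,j)}))$. Both errors have bounded sums.
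4. The transitions of $\mathbb Q_\infty$ are functions of $\tau^py$, defined for all $p\in\mathbb Z$. By Doeblin's estimate they determine a unique two-sided chain $\tilde{\mathbb Q}$. Replacing $\mathbb Q_\infty$ by $\tilde{\mathbb Q}$ changes means by $O(\rho^i)$ and covariances by $O(\min(\rho^{|i-j|},\rho^{\min(i,j)}))$. Extend $A_p,B_p$ to $p\in\mathbb Z$ by their formula for $p\ge1$, and take $\mathfrak a=\tilde{\mathbb E}A_0$ or $\mathfrak a=\sum_{k\in\mathbb Z}\widetilde{\mathrm{Cov}}(A_0,B_k)$. □

The next statement is Gordin's decomposition [7], with control of derivatives.

**Proposition 2** (Martingale decomposition)**.** *Let $(a_p)$ be regular with look-ahead $1$ and centered under $\mathbb Q_\infty$. There are $\mathbb Q_\infty$-martingale differences $(D_p)$, regular with look-ahead $0$, such that the sequence $\sum_{p\le n}(D_p-a_p)$ is regular.*

*Proof.* For $k\ge p$, write

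$$\mathbb E_\infty[a_k\mid\mathcal F_p]=\int q_{p+1}\,\mathbb E_\infty[a_k\mid\mathcal F_{p+1}]\,dx_{p+1}.$$

The inner expectation is $O(\rho^{k-p})$ by Proposition 1. Its derivatives in $x_{0:p}$ are conditional expectations of derivatives of $a_k$, so they are $O(\rho^{k-i})$ when they involve $x_i$. Therefore $P_p=\sum_{k\ge p}\mathbb E_\infty[a_k\mid\mathcal F_p]$ is regular with look-ahead $0$.

Take $D_0=P_0$ and $D_p=P_p-P_{p-1}+a_{p-1}$. These are martingale differences, and $\sum_{p\le n}(D_p-a_p)=P_n-a_n$. □

**Proposition 3** (Factorization of the asymptotic variance)**.** *Let $(A_p)$ and $(B_p)$ be regular, and set $Y=\sum_{p\le n}A_p$ and $\Phi=B_n+\bar f\,\bar Y$. Then*

$$\mathcal A_n(\Phi)=\mathcal A_n(\bar f)\,\mathrm{Var}_nY+O(\sqrt n).$$

*Proof.* By Proposition 1, the martingale $Y_p=\mathbb E_n[\bar Y\mid\mathcal F_p]$ has bounded increments, and $\bar Y-Y_n=O(1)$. So for $p\le n$,

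$$\mathbb E_nY_p^2=\mathrm{Var}_nY+O(n-p+1),\qquad\mathbb E_nY_p^2=O(n).$$

We have

$$\mathbb E_n[\Phi\mid\mathcal F_p]=f_pY_p+\mathbb E_n[B_n\mid\mathcal F_p]+\sum_{k\le n}\mathrm{Cov}_n(\bar f,A_k\mid\mathcal F_p).$$

The second term is within $O(\rho^{n-p})$ of a constant. The same holds for the third, for two reasons:

- For $k\le(n+p)/2$, expanding in martingale differences bounds the summand by $C\rho^{n-k}$.
- For $k>(n+p)/2$, freeze the variables before time $p+(n-p)/4$ and apply item 1 of Proposition 1.

Also $\mathbb E_n[f_pY_p]=\sum_{j\le p}\mathbb E_n[\Delta_j\bar f\,\Delta_jY]=O(\rho^{n-p})$. After centering, we obtain

$$\mathbb E_n[\bar\Phi\mid\mathcal F_p]=f_pY_p+O(\rho^{n-p}),\qquad\bar\Phi=\bar fY_n+O(1).$$

Finally, write $Y_p^2=\sum_{j\le p}(Y_j^2-Y_{j-1}^2)$. The $j$-th term is $\mathcal F_j$-measurable and has $L^1$ norm $O(\sqrt n)$, while $w_{p,n}f_p^2$ is a function of $X_p$. Item 1 of Proposition 1 gives

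$$\mathbb E_n[w_{p,n}f_p^2Y_p^2]=\mathbb E_n[w_{p,n}f_p^2]\,\mathbb E_nY_p^2+O(\rho^{n-p}\sqrt n),$$

and likewise for $\mathbb E_n[\bar f^2Y_n^2]$. Inserting these estimates in (3) proves the claim. □

The last statement uses Moser's flow argument [12].

**Proposition 4** (Realization by a simulator)**.** *Let $Z$ be a regular tangent process with look-ahead $L$, and fix $n$. There is a smooth family of maps $\Psi_\theta$ of $E^{n+L+1}$, equal to the identity at $\theta_0$, such that $\Psi_\theta(X_{0:n+L})$ has the law of the chain with parameter $\theta$. For $p\le n$, the derivative of its $p$-th coordinate at $\theta_0$ is $Z_p$.*

*Proof.* Let $\pi_\theta$ be the density of $X_{0:n+L}$, and let $z^{(p)}=\mathbb E[Z_p\mid X_{0:n+L}]$ for $p\le n+L$. By (1), $\nabla\pi+\mathrm{div}(\pi_{\theta_0}z)=0$.

Put $I_\theta=\mathcal K(\partial_\theta\pi_\theta)$, with $\mathcal K$ taken on $E^{n+L+1}$. The smooth field $z_\theta=(I_\theta-I_{\theta_0}+\pi_{\theta_0}z)/\pi_\theta$ satisfies $\partial_\theta\pi_\theta+\mathrm{div}(\pi_\theta z_\theta)=0$ and equals $z$ at $\theta_0$. Its flow from $\theta_0$ is the required family. □
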